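\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\px}{p_{\mathsf x}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}

\title{Denoising determines optimal Bayesian inference\\ in isotropic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unrolled network solves an inverse problem by calling learned denoisers in place of an unknown prior. How close does this come to the Bayes estimator? Outside a short list of priors and observation models, even the Bayes risk is unknown.

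We study all observation models, linear or not, that are equivariant under rotations of the signal and have a Lipschitz log-likelihood. We prove that the limiting mutual information and Bayes risk are given by a scalar variational formula involving only two curves: the denoising error of the prior, and the estimation error of the model under the uniform prior. We assume only that these errors have deterministic limits. No independence structure is needed, and there may be any number of phase transitions. We then give an unrolled network whose error follows coordinate descent on the same variational problem. Its learned modules need only be accurate in mean square. The network therefore attains the Bayes risk whenever coordinate descent finds the global minimum, in particular whenever state evolution has a unique fixed point.
\end{abstract}

\tableofcontents

\section{Introduction}

In most inverse problems the measurement process is known and the distribution of the signal is not. A common response is to learn a denoiser from examples and place it inside an unrolled iterative algorithm~\cite{MMB16,BSR17}. This practice supposes that the ability to remove Gaussian noise is all one needs to know about a prior.

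Karan, Shah, Chen and Eldar~\cite{KSCE24} gave a learning guarantee for this approach. For compressed sensing with a Gaussian matrix and a product prior, they showed that a network trained layer by layer matches Bayes approximate message passing (AMP). They left open non-product priors, rank-one matrix estimation and non-Gaussian designs. In several of their experiments the trained network beats Bayes AMP, so that algorithm is not the right benchmark in general. The right benchmark is the posterior mean, whose risk has so far been computed one model at a time. This leads to the following question:
\begin{center}
\emph{Does denoising determine the Bayes risk of an inverse problem,\\ and when does a network built from denoisers attain it?}
\end{center}

\noindent\textbf{Isotropic models.} We call an observation model \emph{isotropic} if rotating the signal amounts to a known transformation of the observation. Examples include linear and generalized linear models with right-orthogonally invariant designs, spiked matrices with orthogonally invariant noise, and spiked tensors. The prior need not have any symmetry.

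Let $e(s)$ be the error of the optimal denoiser for the prior at signal-to-noise ratio (SNR) $s$. Let $g(s)$ be the optimal error when the signal is \emph{uniform on the sphere} and is seen both through the model and through Gaussian noise at SNR $s$. Thus $e$ does not involve the model, and $g$ does not involve the prior.

\begin{theorem}[Informal, see Theorems~\ref{thm:bayes} and~\ref{thm:net}]
For any prior with denoising curve $e$ and any regular isotropic model with curve $g$, the mutual information per coordinate differs from its value under the uniform prior by
\[
\inf_{\beta\ge0}\;\sup_{\alpha\ge0}\;\frac12\Big[\int_0^\beta e+\int_0^\alpha g-\log(1+\alpha+\beta)\Big]+o(1).
\]
With arbitrarily weak side information, the Bayes risk is the value of $e$ at the optimal $\beta$. An unrolled network with mean-square accurate modules attains the error at the first stationary point of this problem.
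\end{theorem}

\noindent In particular, two priors that are equally easy to denoise have the same Bayes risk in every such model.

\bigskip
\noindent\textbf{Techniques.} A general isotropic model has no rows to add one by one and no Gaussian disorder to interpolate. We instead give the prior and the model separate signals, and couple them by revealing a rotation that approximately maps one to the other. Integration by parts on the rotation group gives a first-order equation for the mutual information, and the equation is the same for all priors and models. Error covariances decrease as information is added. Combined with a Harris-type inequality for the $2\times2$ determinant, this singles out one solution.

For the network, we track the reciprocal of the squared distance from the signal to the span of all vectors computed so far. Any increase that one module produces can be converted into a Gaussian observation for the other, with SNR equal to the increase. The conversion is accurate up to a bounded likelihood ratio, so the modules need not be continuous.

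\subsection{Related work}

\paragraph{Formulas for the Bayes risk.} The form of our answer was predicted before. It is the expectation consistent free energy of Opper and Winther~\cite{OW05}. Reeves~\cite{Ree17} conjectured that information in orthogonally invariant networks combines through transforms of Gaussian-noise curves, and Theorem~\ref{thm:bayes} proves such a rule for one prior and one channel.

Rigorous formulas are known for Gaussian designs~\cite{RP19,BKMMZ19} and for spiked matrices with Gaussian noise~\cite{LM19}, the latter also for non-product priors under concentration assumptions~\cite{ALMKZ19,Ree20}. For product priors and orthogonally invariant linear designs, the replica prediction~\cite{TCVS13} was proved for certain products of random matrices~\cite{BMMK18} and at high temperature~\cite{LFSW24}. For spiked matrices with structured noise, see the prediction of~\cite{BCMS22}. Each of these works uses the specific form of its model.

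\paragraph{State evolution.} Our recursion is that of orthogonal and vector AMP~\cite{MP17,RSF19}. Versions exist for spiked matrices~\cite{DLM24} and generalized linear models~\cite{ZJVM26}. State evolution has been proved for non-separable denoisers that are Lipschitz~\cite{BMN20,FRSS18} or suitably stable~\cite{LWF25}, and for certain denoisers with jumps~\cite{RTA26,LAP26}. Theorem~\ref{thm:net} treats both the denoiser and the model as black boxes, at the price of a modified iteration. For evidence that AMP is computationally optimal when it is not Bayes optimal, see~\cite{FJSW26}.

\paragraph{Methods.} Identifying a limiting mutual information through a Hamilton--Jacobi equation is due to Mourrat~\cite{Mou21}, and Chen, Mourrat and Xia~\cite{CMX22} used convexity to select the solution. Integration by parts against Haar measure is a standard route to free convolution~\cite{PV00}. Our use of the pointwise I-MMSE relation to control overlaps follows~\cite{Ree20}. Lemma~\ref{lem:inv} is an abstract form of the conditioning technique of~\cite{Bol14,BM11,RSF19}.

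\section{Preliminaries on isotropic models and unrolling}

All objects are indexed by the dimension $d\to\infty$. Signals are normalized to lie on the sphere $\Sp\subset\R^d$ of radius $\sqrt d$, whose uniform measure is $\nu$. Appendix~\ref{app} treats product priors. We write $\Pi_S$ for orthogonal projection onto $S$. Gradients in a symmetric matrix are taken with respect to the trace inner product.

\subsection{Denoising curves}

Let $W_s=sx+B_s$, where $B$ is an independent standard Brownian motion in $\R^d$. This is a Gaussian observation of $x$ at SNR $s$.

\begin{definition}
Let $f:(0,\infty)\to[0,1]$ be nonincreasing and right-continuous. A pair $(x,Y)$ with $x\in\Sp$ \emph{has curve $f$} if
\[
\tfrac1d\|x-\E[x\mid Y,W_s]\|^2\to f(s)\quad\text{in probability}
\]
at every continuity point $s$. A prior has curve $f$ if this holds with $Y$ constant. We set
\[
I_f(s)=\frac12\int_0^sf,\qquad f^\sharp(s)=\frac1{f(s)}-1-s,\qquad R_f(\alpha)=\sup_{s\ge0}\Big[I_f(s)-\frac12\log(1+s+\alpha)\Big].
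\]
\end{definition}

We use three standard facts, valid for bounded signals and arbitrary side information $Y$.
\begin{enumerate}
\item[(G1)] \cite{RPD18} Let $X$ be a random $d\times k$ matrix, $Z$ an independent standard Gaussian matrix, and $V=XK^{1/2}+Z$. Then $I(X;V\mid Y)$ is concave in $K\succeq0$. Its gradient is $\frac12\E\Delta^\top\Delta$, where $\Delta=X-\E[X\mid Y,V]$, and is nonincreasing in the Loewner order.
\item[(G2)] \cite{PP09} $\frac{d}{ds}\E\|x-\E[x\mid Y,W_s]\|^2=-\E\tr\big(\Cov(x\mid Y,W_s)^2\big)$.
\item[(G3)] (Girsanov's theorem; see~\cite{VW12}.) With $\Delta_r=x-\E[x\mid Y,W_r]$,
\[
\log\frac{p(W_s\mid x)}{p(W_s\mid Y)}=\frac12\int_0^s\|\Delta_r\|^2\,dr+\int_0^s\ip{\Delta_r,dB_r}.
\]
\end{enumerate}
The last integral has variance $O(d)$. So for a pair with curve $f$, the left side of (G3) divided by $d$ tends to $I_f(s)$ in probability.

\begin{lemma}\label{lem:dual}
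If $f$ is the curve of a pair, then $f^\sharp$ is nonnegative and nondecreasing. Moreover, for $s\ge0$,
\[
I_f(s)=\inf_{\alpha\ge0}\Big[R_f(\alpha)+\frac12\log(1+s+\alpha)\Big],
\]
and if $s>0$ and $f(s)>0$ the infimum is attained at $\alpha=f^\sharp(s)$.
\end{lemma}

\begin{proof}
Let $m(s)$ be the mean squared error per coordinate in dimension $d$. Then $m(0)\le1$, and $m'\le-m^2$ by (G2) and Jensen's inequality. So $1/m(s)-1-s$ is nonnegative and nondecreasing, and this passes to the limit.

The inequality $\le$ in the display holds by definition. If $\alpha=f^\sharp(s)<\infty$, the derivative of $r\mapsto I_f(r)-\frac12\log(1+r+\alpha)$ has the sign of $f^\sharp(s)-f^\sharp(r)$. This function is therefore maximized at $r=s$, which gives equality. If $f(s)=0$, the bracket tends to $I_f(\infty)=I_f(s)$ as $\alpha\to\infty$. If $s=0$, use $R_f(0)=0$.
\end{proof}

\subsection{Observation models}

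\begin{definition}
A model is a Markov kernel $x\mapsto\mathcal M(x)$ from $\Sp$ to a standard Borel space. It is \emph{isotropic} if the orthogonal group acts measurably on that space and $Y\sim\mathcal M(x)$ implies $O\cdot Y\sim\mathcal M(Ox)$. It \emph{has curve $g$} if the pair $x\sim\nu$, $Y\sim\mathcal M(x)$ does.

An isotropic model is \emph{regular} if it has positive densities with $q(O\cdot y\mid Ox)=q(y\mid x)$, and the Lipschitz constant $\Lambda(y)\sqrt d$ of $z\mapsto\log q(y\mid z)$ on $\Sp$ satisfies $\E\Lambda(Y)^2=O(1)$.
\end{definition}

In compressed sensing, $Y=(A,Ax+\sigma z)$ with $z$ standard Gaussian and $\sigma>0$. The action is $O\cdot(A,y)=(AO^\top,y)$. The model is isotropic if $A$ is right-orthogonally invariant, and regular if also $\E\|A\|^4=O(1)$. In rank-one matrix estimation, $Y=\frac\lambda dxx^\top+N$ and the group acts by conjugation. This model is regular and isotropic when $N$ has density proportional to $\exp(-d\tr v(N))$ for a confining polynomial $v$, which includes the Gaussian orthogonal ensemble.

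The estimator also receives side information $W_\kappa$, where $\kappa>0$ may be arbitrarily small. Something of this kind is needed: in rank-one estimation with a symmetric prior, $\E[x\mid Y]=0$.

\subsection{The unrolled network}\label{sec:arch}

\paragraph{Training.} There are two families of modules, both fitted by least squares. The \emph{denoiser} $F_s$ predicts $x$ from $W_s$ when $x$ is drawn from the prior $\px$. The \emph{solver} $G_s$ predicts $x$ from $(Y,W_s)$ when $x\sim\nu$, so it can be trained on synthetic data. For linear models one can take $G_s$ to be ridge regression. We call the modules \emph{consistent} if they are measurable and, for each fixed $s>0$, their mean squared errors on these two tasks exceed the optimal ones by $o(d)$.

\paragraph{Architecture.} Fix a depth $L$ and a resolution $0<\eta<\min(\kappa,1)$. By sampling a Brownian bridge, split $W_\kappa$ into $W_{\kappa-\eta}$ and \emph{probes} $p_1,\dots,p_{2L+1}\sim\mathsf N(x,\frac{2L+1}\eta\Id)$, all independent given $x$. Draw a Haar orthogonal matrix $U$.

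Each module has a register $(s,w)$, initially $(0,0)$. Calling the denoiser returns $F_s(w)$, with $F_0=0$. Calling the solver returns $U^\top G_{\kappa-\eta+s}(U\cdot Y,\,U(W_{\kappa-\eta}+w))$. Start with $S=\{0\}$, and for $n=1,\dots,2L+1$ do the following.
\begin{enumerate}
\item Call the solver if $n$ is odd and the denoiser if $n$ is even. Let $v$ be the result and $S'=S+\spn(v)$.
\item Set $h=\Pi_Sp_n$, $h'=\Pi_{S'}p_n$, $\wh D=1-\|h\|^2/d$ and $\wh D'=1-\|h'\|^2/d$. If $n=2L+1$ or $\wh D'\le\eta$, stop and output the projection $\wh x$ of $h'$ onto the ball of radius $\sqrt d$.
\item Set $\wh\gamma=1/\wh D'-1/\wh D$ and $\gamma=\eta(\lfloor\wh\gamma/\eta\rfloor-1)$. If $\gamma\le0$, replace $S$ by $S'$. Otherwise draw $z\sim\mathsf N(0,\Id)$, replace $S$ by $S'+\spn(z)$, and add $(\gamma,\xi)$ to the register of the \emph{other} module, where
\begin{equation}\label{eq:msg}
\xi=\frac\gamma{\wh\gamma}\Big(\frac{h'}{\wh D'}-\frac h{\wh D}\Big)+\sqrt{\gamma(1-\gamma/\wh\gamma)}\;z .
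\end{equation}
\end{enumerate}
The subtraction in~\eqref{eq:msg} plays the role of the Onsager term. No module is differentiated.

\section{The Bayes risk of an isotropic model}

\subsection{Theorem statement and proof preliminaries}

\begin{theorem}\label{thm:bayes}
Let $\px$ be a prior with curve $e$, and let $\mathcal M$ be a regular isotropic model with curve $g$. For every $\kappa\ge0$,
\[
\frac1d\Big[I_{\px}(x;Y,W_\kappa)-I_\nu(x;Y)\Big]\;\longrightarrow\;\Psi(\kappa):=\inf_{\beta\ge0}\big[I_e(\kappa+\beta)+R_g(\beta)\big],
\]
where the subscript on a mutual information gives the law of $x$. At every $\kappa>0$ where the concave function $\Psi$ is differentiable, the Bayes risk under $\px$ satisfies
\[
\tfrac1d\E\|x-\E[x\mid Y,W_\kappa]\|^2\to2\Psi'(\kappa).
\]
\end{theorem}

\paragraph{The coupled experiment.} Draw $u_1\sim\px$ and, independently, $u_2\sim\nu$ and $Y\sim\mathcal M(u_2)$. Write $u=(u_1,u_2)$ and $\omega=(u,Y)$. The experiment has parameters $t\in\R$ and a $2\times2$ matrix $K\succeq0$. Given $\omega$, draw $O\in SO(d)$ with density proportional to $\exp(t\ip{u_1,Ou_2})$ with respect to Haar measure. The normalizing constant does not depend on $u$. With $Z$ an independent standard Gaussian $d\times2$ matrix, set
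\[
X=[x_1,x_2]=[u_1,Ou_2],\qquad V=XK^{1/2}+Z .
\]
The \emph{data} are $(Y,O,V)$. For a candidate $u'$ put $X'=[x_1',x_2']=[u_1',Ou_2']$. Its log-likelihood relative to the truth is
\[
H(u')=t\ip{x_1',x_2'}-t\ip{x_1,x_2}-\tfrac12\|(X-X')K^{1/2}\|_F^2-\ip{Z,(X-X')K^{1/2}} .
\]
The normalized information density is
\[
\iota(t,K)=-\frac1d\log\int\exp(H(u'))\Pr(du'\mid Y),\qquad\text{so that}\qquad\E\iota=\frac1dI(u;O,V\mid Y).
\]
These definitions make sense for any law of $\omega$ with $u\in\Sp^2$.

\paragraph{The law of the rotation.} Write $O=U_1\mathsf R_\vartheta U_2$. Here $\mathsf R_\vartheta$ rotates the plane of the basis vectors $\be_1,\be_2$ by the angle $\vartheta\in[0,\pi]$. Given $\omega$, the matrices $U_1,U_2$ are independent and uniform in $SO(d)$ subject to $U_1\sqrt d\,\be_1=u_1$ and $U_2u_2=\sqrt d\,\be_1$. The overlap $r=\cos\vartheta=\ip{x_1,x_2}/d$ is independent of $(\omega,U_1,U_2,Z)$, with density
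\begin{equation}\label{eq:r}
\propto(1-r^2)^{(d-3)/2}\exp(tdr).
\end{equation}
Let $\rho\in(-1,1)$ solve $\rho=t(1-\rho^2)$. The density is $(d-3)$-strongly log-concave with mode $\rho+O(1/d)$, so $\E(r-\rho)^4=O(d^{-2})$. Hence $X^\top X/d\to\Sigma_t$, where
\begin{equation}\label{eq:sigma}
\Sigma_t=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad
\Sigma_t^{-1}=\begin{pmatrix}1+t\rho&-t\\-t&1+t\rho\end{pmatrix},\qquad 1+2t\rho=\sqrt{1+4t^2}.
\end{equation}
At $t=0$ with $K$ diagonal, the experiment consists of the two problems that define $e$ and $g$. As $t\to\infty$ the two signals merge, and we recover the problem in Theorem~\ref{thm:bayes}.

\subsection{Reduction to a concentrated information density}

We do not know in advance that $\iota$ concentrates. The next lemma lets us assume that it does.

\begin{lemma}\label{lem:cond}
Every sequence of dimensions has a subsequence along which the following holds. There is a random continuous function $\Phi$ such that $\iota(t,K)\to\Phi(t,K)$ in law and in expectation for each $(t,K)$. For each $\phi$ in the support of $\Phi$, there is another sequence of laws of $\omega$ whose information density tends to $\phi(t,K)$ in $L^1$ for each $(t,K)$.
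\end{lemma}

\begin{proof}
Restrict $(t,K)$ to a compact set. The formula for $H$ shows that $|\iota|$ is $O(1+\|Z\|/\sqrt d)$, and so is the Lipschitz constant of $\iota$ in $(t,K^{1/2},O)$ for the operator norm. Its Lipschitz constant in $Z$ is $O(d^{-1/2})$.

Let $\phi_\omega(t,K)$ be the expectation of $\iota$ over $(U_1,U_2,Z)$, with $\vartheta$ frozen at $\arccos\rho$. The Poincar\'e inequalities for Gaussian measure and for $SO(d-1)$, the latter with constant $O(1/d)$, together with the concentration of $r$, give
\[
\E\big[\,|\iota(t,K)-\phi_\omega(t,K)|\;\big|\;\omega\big]=o(1)\quad\text{uniformly in }\omega.
\]
The functions $\phi_\omega$ are bounded and equicontinuous on compact sets, uniformly in $d$ and $\omega$. Their laws therefore converge along a subsequence, in the topology of locally uniform convergence. Let $\Phi$ have the limiting law.

Let $\phi$ be in its support. We can choose neighborhoods shrinking to $\phi$ so slowly that the event $\mathcal A$ that $\phi_\omega$ lies in the neighborhood has probability at least $1/d$. Condition the law of $\omega$ on $\mathcal A$. The new information density is
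\[
\iota-\frac1d\log\frac{\Pr(\mathcal A\mid Y,O,V)}{\Pr(\mathcal A\mid Y)}.
\]
For any $\sigma$-field $\mathcal G$ we have $\Pr\big(\Pr(\mathcal A\mid\mathcal G)\le d^{-2}\mid\mathcal A\big)\le1/d$. So the correction tends to zero in probability, while $\iota\to\phi(t,K)$ in probability given $\mathcal A$. The bound $O(1+\|Z\|/\sqrt d)$ holds for any law of $\omega$ and upgrades the convergence to $L^1$.
\end{proof}

\subsection{Two identities from the rotation group}

In this subsection $\omega$ has any sequence of laws for which $\iota\to\phi$ as in Lemma~\ref{lem:cond}. Let $\wh X=\E[X\mid Y,O,V]$ and $\Delta=[\Delta_1,\Delta_2]=X-\wh X$. By (G1), $\phi(t,\cdot)$ is concave. Call $(t,K)$ \emph{good} if $K\succ0$ and $\phi(t,\cdot)$ is differentiable at $K$. At a good point, convergence of concave functions gives
\[
\tfrac1d\E\Delta^\top\Delta\to C:=2\nabla_K\phi(t,K).
\]

\begin{lemma}\label{lem:overlap}
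Let $(t,K)$ be good. If $v\in\R^d$ is a function of the data and of independent randomness, with $\E\|v\|^2=O(d)$, then $\E\|\Delta^\top v\|=o(d)$. If $X'$ is an independent sample from the posterior, then in probability
\[
\Delta^\top\Delta/d\to C,\qquad\Delta^\top X/d\to C,\qquad X^\top X'/d\to\Sigma_t-C.
\]
\end{lemma}

\begin{proof}
Fix $a\in\R^2$. Add the observation $sXa+B_s$ to the data, and let $\Delta^{(s)}$ be the resulting error. The enlarged experiment is equivalent to the one with parameter $K+saa^\top$. By (G3),
\[
\frac1{sd}\int_0^s\|\Delta^{(s')}a\|^2ds'\to\frac2s\big[\phi(t,K+saa^\top)-\phi(t,K)\big]=:a^\top Ca-\ve(s)
\]
in $L^1$, and $\ve(s)\to0$ as $s\to0$. By Pythagoras,
\begin{equation}\label{eq:close}
\frac1{sd}\int_0^s\E\|(\Delta-\Delta^{(s')})a\|^2ds'\to\ve(s).
\end{equation}
Letting $s\to0$ gives $\|\Delta a\|^2/d\to a^\top Ca$ in probability. Since $a$ is arbitrary, $\Delta^\top\Delta/d\to C$.

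The added observation at time $s'$ yields an estimate of $\ip{Xa,v}$ with mean squared error $\E\|v\|^2/s'$. Hence $\E|\ip{\Delta^{(s')}a,v}|=O(\sqrt{d/s'})$. Averaging over $s'$ and using~\eqref{eq:close} proves the claim about $v$.

Applying that claim to the columns of $\wh X$ gives $\Delta^\top X/d\to C$, so $\wh X^\top X/d\to\Sigma_t-C$. Applying it to the columns of $X'$ gives $X^\top X'=\wh X^\top X'+o(d)$. Finally, $(\wh X,X')$ has the same law as $(\wh X,X)$.
\end{proof}

From now on write $P=\Sigma_t^{-1}+K$. For a Gaussian signal this would be the posterior precision matrix. The first identity says, when $C$ is invertible, that $C^{-1}-P$ is diagonal whatever the law of $\omega$.

\begin{lemma}\label{lem:ward}
At every good point, $C_{12}+P_{12}\det C=0$.
\end{lemma}

\begin{proof}
Fix $(\omega,V)$. Up to terms free of $O$, the log-density of $O$ is
\[
-P_{12}\ip{x_1,x_2}+\ip{w,x_2},\qquad w=VK^{1/2}\be_2 .
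\]
Let $\partial_{ij}$ be the derivative along $O\mapsto\exp(sA_{ij})O$, where $A_{ij}=\be_i\be_j^\top-\be_j\be_i^\top$. With $h=-P_{12}x_1+w$, the derivative of the log-density is $h_ix_{2,j}-h_jx_{2,i}$. Invariance of Haar measure gives
\[
\sum_{i,j}\E\,\partial_{ij}(\Delta_{1,i}\Delta_{2,j})=-\E\big[\ip{\Delta_1,h}\ip{\Delta_2,x_2}-\ip{\Delta_1,x_2}\ip{\Delta_2,h}\big].
\]
We have $\Delta_1=u_1-\wh u_1$ and $\Delta_2=O(u_2-\wh u_2)$, where the posterior means $\wh u_1,\wh u_2$ are functions of the data and are smooth in $O$. A term in which $\partial_{ij}$ falls on $\wh u_1$ or $\wh u_2$ is a function of the data times an entry of $\Delta$, so it has mean zero. The remaining terms sum to
\[
\sum_{i,j}\Delta_{1,i}(A_{ij}\Delta_2)_j=-(d-1)\ip{\Delta_1,\Delta_2}.
\]
Divide by $d^2$ and apply Lemma~\ref{lem:overlap}. The terms containing $w$ vanish, and we obtain $C_{12}=-P_{12}(C_{11}C_{22}-C_{12}^2)$.
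\end{proof}

The second identity says that $t$ and $K$ matter only through $P$. As $t\in\R$ and $K\succ0$ vary, $P$ ranges over the open convex set
\[
\mathcal D=\{P\succ0:\ (P^{-1})_{11}<1,\ (P^{-1})_{22}<1\}.
\]
For $P\in\mathcal D$, the values of $t$ with $P\succ\Sigma_t^{-1}$ form an interval, because this condition reads $P^{-1}\prec\Sigma_t$ and $\Sigma_t$ is affine in $\rho$.

\begin{lemma}\label{lem:transport}
There is a function $\psi$ on $\mathcal D$ with $\phi(t,K)=\psi(\Sigma_t^{-1}+K)$ for all $t$ and all $K\succ0$.
\end{lemma}

\begin{proof}
We compute $\partial_t\E\iota$ at a good point. The explicit dependence of $H$ on $t$ contributes $\frac1d\E[\ip{x_1,x_2}-\ip{x_1',x_2'}]=0$. By~\eqref{eq:r}, it follows that $\partial_t\E\iota=d\Cov(\bar\iota(r),r)$, where $\bar\iota(r)=\E[\iota\mid r]$. Integration by parts in~\eqref{eq:r} gives
\begin{align*}
\E[(1-r^2)\bar\iota'(r)]&=\Cov\big(\bar\iota,(d-1)r+tdr^2\big)\\
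&=(d-1+2td\rho)\Cov(\bar\iota,r)+td\Cov\big(\bar\iota,(r-\rho)^2\big).
\end{align*}
Since $\bar\iota$ is $O(1)$-Lipschitz in $\vartheta$, the left side is $O(1)$ and the variance of $\bar\iota$ is $o(1)$. The last term is then $o(1)$ by Cauchy--Schwarz. Thus
\begin{equation}\label{eq:dt}
(1+2t\rho)\,\partial_t\E\iota=\E[(1-r^2)\bar\iota'(r)]+o(1).
\end{equation}

Let $J=\be_1\be_2^\top-\be_2\be_1^\top\in\R^{2\times2}$ and $A=XJX^\top/d$. The motion $\dot O=AO$ rotates the plane of $x_1,x_2$ and has $\dot r=1-r^2$. So the expectation in~\eqref{eq:dt} equals $-\E\dot H(u')/d$, where $u'$ is a posterior sample and
\[
-\dot H(u')=t\ip{x_1,Ax_2}-t\ip{x_1',Ax_2'}+\ip{(X-X')K\be_2+ZK^{1/2}\be_2,\,A(X-X')\be_2}.
\]
The term with $Z$ is $O(\sqrt d)$ in $L^1$, because $Z$ is independent of $X$. For the other terms use Lemma~\ref{lem:overlap} and the identity $B^\top JB=(\det B)J$ for $2\times2$ matrices. The right side of~\eqref{eq:dt} tends to
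\begin{align*}
t\det\Sigma_t-t\det(\Sigma_t-C)+K_{12}\det C&=t(\tr C-2\rho C_{12})+P_{12}\det C\\
&=t\tr C-(1+2t\rho)C_{12},
\end{align*}
where the last step is Lemma~\ref{lem:ward}. By~\eqref{eq:sigma}, this says that $\partial_t\E\iota\to\frac12\ip{\partial_t\Sigma_t^{-1},C}$.

Consequently the $t$-derivative of $\E\iota(t,P-\Sigma_t^{-1})$ tends to zero for almost every $(t,P)$. It is locally bounded uniformly in $d$, by~\eqref{eq:dt} and (G1). By dominated convergence and the continuity of $\phi$, the limit $\phi(t,P-\Sigma_t^{-1})$ does not depend on $t$.
\end{proof}

\begin{definition}
A concave function $\psi$ on $\mathcal D$ is \emph{admissible} if, at its points of differentiability, $C(P)=2\nabla\psi(P)$ satisfies
\[
\text{(i) } 0\preceq C\preceq P^{-1},\qquad\text{(ii) } C_{12}+P_{12}\det C=0,\qquad\text{(iii) } P\preceq P'\Rightarrow C(P')\preceq C(P).
\]
\end{definition}

The function in Lemma~\ref{lem:transport} is admissible. It is locally concave by (G1), hence concave. Property (ii) is Lemma~\ref{lem:ward}. Property (iii) follows from (G1), since a value of $t$ that serves for $P$ also serves for $P'$. Property (i) holds because the linear estimator $VK^{1/2}P^{-1}$ has limiting error matrix $P^{-1}$.

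\subsection{Solving the equation}

An equation that holds only at points of differentiability can have many solutions, which differ in where their kinks lie. Here kinks are phase transitions. Property (iii) removes the ambiguity.

\begin{lemma}\label{lem:unique}
Two admissible functions that agree on diagonal matrices agree on $\{P\in\mathcal D:P_{12}\le0\}$.
\end{lemma}

\begin{proof}
By symmetry it suffices to show $\psi_1\le\psi_2$. Both functions are Lipschitz, by (i) and $P^{-1}\preceq2\,\Id$.

\emph{Smoothing.} Let $B_1,B_2,B_3\succeq0$ be a basis of the symmetric $2\times2$ matrices, and let $\tau_1,\tau_2,\tau_3$ be independent and uniform on $[0,\ve]$. The function $\bar\psi(P)=\E\psi_1(P+\sum_j\tau_jB_j)$ is $C^1$ and within $O(\ve)$ of $\psi_1$. Put $\Gamma=2\nabla\psi_1(P+\sum_j\tau_jB_j)$. Then $\bar C:=2\nabla\bar\psi(P)=\E\Gamma$ satisfies (i).

Let $\Gamma_j=\E[\Gamma\mid\tau_1,\dots,\tau_j]$, and let $\Gamma_j'$ be the same quantity with $\tau_j$ resampled. The determinant is a quadratic form on $2\times2$ matrices, so orthogonality of martingale increments gives
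\[
\E\det\Gamma-\det\bar C=\frac12\sum_{j=1}^3\E\det(\Gamma_j-\Gamma_j')\ge0 .
\]
The inequality holds because, by (iii), each $\Gamma_j-\Gamma_j'$ is positive or negative semidefinite. Averaging (ii) now yields
\begin{equation}\label{eq:sub}
\bar C_{12}+P_{12}\det\bar C\ge-O(\ve)\qquad\text{when }P_{12}\le0 .
\end{equation}

\emph{Change of variables.} Put $M=P^{-1}$ and $m=M_{12}$. To a matrix $C$ associate $N=P-PCP$, so that (i) becomes $0\preceq N\preceq M^{-1}$. Let $Q(N)=N_{12}+m\det N$. From $C=M-MNM$ we get
\[
C_{12}=m-m\tr(MN)-N_{12}\det M,\qquad\det C=\det M\,\big(1-\tr(MN)+\det M\det N\big).
\]
Since $P_{12}=-m/\det M$, it follows that
\begin{equation}\label{eq:Q}
C_{12}+P_{12}\det C=-Q(N)\det M .
\end{equation}

\emph{Comparison.} Fix $a,b\in(0,\frac12)$ and $0<\eta\le a^2/4$, and write $\wt M=M-a\,\Id$. On the set where $\wt M\succ0$, $M_{11},M_{22}<1$ and $m\ge0$, consider
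\[
\Xi(M)=\bar\psi(M^{-1})-\psi_2(M^{-1})-bm+\frac\eta2\log\big[(1-M_{11})(1-M_{22})\det\wt M\big].
\]
The first three terms are bounded, and the last tends to $-\infty$ at the excluded part of the boundary. So $\Xi$ has a maximizer. Suppose that $m>0$ there. Then the concave function $\psi_2$ is touched from below by a $C^1$ function, so it is differentiable at that point. Let $\bar N$ and $N$ be the matrices associated with $2\nabla\bar\psi$ and $2\nabla\psi_2$. Stationarity reads
\[
\wt N:=\bar N+\eta\wt M^{-1}=N+\begin{pmatrix}\eta/(1-M_{11})&b\\b&\eta/(1-M_{22})\end{pmatrix}.
\]
We bound $Q(\wt N)$ using each of these two expressions.

By (ii) and~\eqref{eq:Q}, $Q(N)=0$, and in particular $N_{12}\le0$. Since $N$ has nonnegative diagonal and $m<1$,
\[
Q(\wt N)\ge Q(N)+b-2mbN_{12}-mb^2\ge b/2 .
\]
On the other hand,
\[
Q(\wt N)=Q(\bar N)+\frac{\eta m}{\det\wt M}\big[\tr(\wt M\bar N)-1+\eta\big].
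\]
We have $\wt M^{1/2}\bar N\wt M^{1/2}\preceq\Id-aM^{-1}\preceq(1-a/2)\Id$. Hence $\det(\Id-\wt M\bar N)\ge a^2/4\ge\eta$, which says that the bracket is at most $\det\wt M\det\bar N$. Also $\det\bar N\le1/\det M\le a^{-2}$. With~\eqref{eq:sub} and~\eqref{eq:Q} we obtain $Q(\wt N)\le(O(\ve)+\eta)/a^2$.

For small $\ve$ and $\eta$ the two bounds conflict. The maximizer therefore has $m=0$, where $\psi_1=\psi_2$, and so $\Xi\le O(\ve)$ everywhere. Let $\ve,\eta\to0$ and then $a,b\to0$.
\end{proof}

\begin{lemma}\label{lem:explicit}
For $P\succ0$ let
\[
\psi_*(P)=\inf_{\alpha,\beta\ge0}\Big[R_e(\alpha)+R_g(\beta)+\frac12\log\det\big(P+\diag(\alpha,\beta)\big)\Big].
\]
Then $\psi_*$ is continuous, it is admissible on $\mathcal D$, and $\psi_*(\diag(1+s,1+s'))=I_e(s)+I_g(s')$ for $s,s'\ge0$.
\end{lemma}

\begin{proof}
The last claim is Lemma~\ref{lem:dual}. With $D=\diag(\alpha,\beta)$, write the bracket as $\wt R_e(\alpha)+\wt R_g(\beta)+\ell(P,D)$, where
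\[
\wt R_f(\alpha)=\sup_{s\ge0}\Big[I_f(s)-\frac12\log\Big(1+\frac s{1+\alpha}\Big)\Big],\qquad\ell(P,D)=\frac12\log\frac{\det(P+D)}{\det(\Id+D)} .
\]
The function $\wt R_f$ is continuous, nonnegative and nondecreasing. Both $\ell$ and $2\nabla_P\ell=(P+D)^{-1}$ extend continuously to $\alpha,\beta\in[0,\infty]$. So the infimum is finite and is attained in $[0,\infty]^2$. As an infimum of concave functions, $\psi_*$ is concave and thus continuous. At a point of differentiability, $C(P)=(P+D)^{-1}$ for every optimal $D$. This gives (i) and (ii).

For (iii), let $D,D'$ be optimal at $P\preceq P'$, and let $D\vee D'$ and $D\wedge D'$ be their entrywise maximum and minimum. For $B\succeq0$, the function $\log\det(\cdot+B)-\log\det(\cdot)$ is nonincreasing in the Loewner order. Taking $B=D\vee D'-D'=D-D\wedge D'$ gives
\[
\ell(P',D\vee D')+\ell(P,D\wedge D')\le\ell(P',D')+\ell(P,D),
\]
and this extends to infinite entries by continuity. The $\wt R$ terms have the same sum on both sides, so $D\vee D'$ is optimal at $P'$. Hence $C(P')=(P'+D\vee D')^{-1}\preceq(P+D)^{-1}=C(P)$.
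\end{proof}

\subsection{Putting everything together}

It remains to let $t\to\infty$. This is the only place where regularity is used. Given $x$, let $\wt x$ have density proportional to $\exp(t\ip{x,\wt x})$ with respect to $\nu$, and let $Y_t\sim\mathcal M(\wt x)$.

\begin{lemma}\label{lem:cont}
For every prior on $\Sp$ and every $\kappa\ge0$,
\[
\lim_{t\to\infty}\limsup_{d\to\infty}\tfrac1d\big|I(x;Y_t,W_\kappa)-I(x;Y,W_\kappa)\big|=0.
\]
\end{lemma}

\begin{proof}
The likelihood of $Y_t$ is $q_t(y\mid z)=\E\,q(y\mid\wt z)$, and $\ip{z,\wt z}/d$ has the law~\eqref{eq:r}. By regularity and Jensen's inequality,
\[
\tfrac1d|\log q_t(y\mid z)-\log q(y\mid z)|\le k_{t,d}(\Lambda(y)),\qquad k_{t,d}(\Lambda):=\tfrac1d\log\E\exp\big(\Lambda d\sqrt{2-2r}\big).
\]
The function $k_{t,d}$ is increasing and at most $2\Lambda$. For fixed $\Lambda$, Laplace's method bounds $\limsup_dk_{t,d}(\Lambda)$ by $\Lambda\sqrt{2-2r_*}$, where $r_*$ maximizes $\Lambda\sqrt{2-2r}+tr+\frac12\log(1-r^2)$. As $t\to\infty$ we have $r_*\to1$. Since $\E\Lambda(Y)^2=O(1)$, it follows that $\lim_t\limsup_d\E k_{t,d}(\Lambda(Y))=0$.

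Couple the observations by $Y_t=T\cdot Y$, where $T$ is the planar rotation taking $x$ to $\wt x$. Then $\Lambda(Y_t)=\Lambda(Y)$, $q(Y_t\mid z)=q(Y\mid T^{-1}z)$ and $\|T^{-1}z-z\|\le\|\wt x-x\|$. Therefore
\[
\sup_{z\in\Sp}\tfrac1d|\log q_t(Y_t\mid z)-\log q(Y\mid z)|\le k_{t,d}(\Lambda(Y))+\Lambda(Y)\|\wt x-x\|/\sqrt d .
\]
The two normalized information densities differ by at most twice the right side, whose expectation vanishes in the iterated limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
At $t=0$ and $K=\diag(s,s')$ the coupled experiment factorizes, and (G3) gives $\iota\to I_e(s)+I_g(s')$ in probability. Every $\phi$ in Lemma~\ref{lem:cond} therefore takes these values. By Lemmas~\ref{lem:transport}, \ref{lem:unique} and~\ref{lem:explicit}, $\phi(t,K)=\psi_*(\Sigma_t^{-1}+K)$ for $t>0$ and diagonal $K\succ0$. By continuity this holds for diagonal $K\succeq0$. The value depends neither on $\phi$ nor on the subsequence, so
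\[
\E\iota(t,\diag(\kappa,0))\to\psi_*\big(\Sigma_t^{-1}+\diag(\kappa,0)\big).
\]

We now identify the left side. Since $u_2$ is uniform, $O$ is Haar and independent of $(x_1,x_2)$, and $(x_1,x_2)$ is distributed as $(x,\wt x)$. By isotropy, $O\cdot Y\sim\mathcal M(x_2)$ given $(x_1,x_2,O)$. Also $u_1$ is independent of $Y$. The chain rule gives
\[
d\,\E\iota(t,\diag(\kappa,0))=I_{\px}(x;Y_t,W_\kappa)+I(u_2;O\mid Y,u_1).
\]
By rotation symmetry, the last term does not depend on the law of $u_1$. To eliminate it, apply the same identity with $\px=\nu$ and $\kappa=0$. In that case $O$ is Haar given $Y$, so $d\,\E\iota$ is the relative entropy of the law of $O$ given $u$ with respect to Haar measure. By~\eqref{eq:r} this equals $-\frac d2\log(1-\rho^2)+o(d)$. Put $\tau=t\rho$, so that $1/(1-\rho^2)=1+\tau$. Subtracting the two identities,
\begin{equation}\label{eq:finite}
\tfrac1d\big[I_{\px}(x;Y_t,W_\kappa)-I_\nu(x;Y_t)\big]\to\psi_*\big(\Sigma_t^{-1}+\diag(\kappa,0)\big)-\tfrac12\log(1+\tau).
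\end{equation}
Since $t^2=\tau+\tau^2$,
\[
\frac1\tau\det\big(\Sigma_t^{-1}+\diag(\kappa+\alpha,\beta)\big)=1+\kappa+\alpha+\beta+\frac{(1+\kappa+\alpha)(1+\beta)}\tau .
\]
This decreases in $\tau$, so the limit $t\to\infty$ commutes with the infimum defining $\psi_*$. The right side of~\eqref{eq:finite} therefore tends to
\begin{equation}\label{eq:potential}
\inf_{\alpha,\beta\ge0}\mathcal P_\kappa(\alpha,\beta),\qquad\mathcal P_\kappa(\alpha,\beta):=R_e(\alpha)+R_g(\beta)+\tfrac12\log(1+\kappa+\alpha+\beta).
\end{equation}
Minimizing over $\alpha$ with Lemma~\ref{lem:dual} gives $\Psi(\kappa)$. Lemma~\ref{lem:cont}, applied to $\px$ and to $\nu$, now proves the first claim. The second follows from (G1) and the convergence of derivatives of concave functions.
\end{proof}

\section{Provably attaining the Bayes risk}

\subsection{Theorem statement}

By Lemma~\ref{lem:dual}, minimizing the potential $\mathcal P_\kappa$ of~\eqref{eq:potential} alternately in its two arguments gives the \emph{state evolution}
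\begin{equation}\label{eq:se}
\alpha_0=0,\qquad\beta_\ell=g^\sharp(\kappa+\alpha_\ell),\qquad\alpha_{\ell+1}=e^\sharp(\kappa+\beta_\ell).
\end{equation}

\begin{theorem}\label{thm:net}
Let a prior and an isotropic model have continuous positive curves $e$ and $g$, and let $\kappa>0$. For every $L$ and $\ve>0$ there is $\eta>0$ such that the network of Section~\ref{sec:arch}, with any consistent modules, satisfies
\[
\limsup_{d\to\infty}\tfrac1d\E\|\wh x-x\|^2\le g(\kappa+\alpha_L)+\ve .
\]
\end{theorem}

\begin{corollary}\label{cor}
Suppose in addition that the model is regular, $g^\sharp$ is bounded, and $\kappa$ avoids the countably many points where $\Psi$ is not differentiable. Then~\eqref{eq:se} converges. If its limit minimizes $\mathcal P_\kappa$, then for every $\ve>0$ there are $L$ and $\eta$ such that
\[
\limsup_{d\to\infty}\tfrac1d\E\big\|\wh x-\E[x\mid Y,W_\kappa]\big\|^2\le\ve .
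\]
The limit minimizes $\mathcal P_\kappa$ whenever the recursion has only one fixed point.
\end{corollary}

\subsection{Guarantee for a single message}

Condition on $x$. Each module has a \emph{hidden state}, on which the orthogonal maps $O$ fixing $x$ act.

For the solver the hidden state is $(U,Y,W_{\kappa-\eta})$, and $O$ maps it to $(UO^\top,O\cdot Y,OW_{\kappa-\eta})$. For the denoiser, we replace $F_s(w)$ in the analysis by $U'F_s(U'^\top w)$, where $U'$ is uniform among orthogonal maps fixing $x$. Its hidden state is $U'$, which $O$ maps to $OU'$. This replacement does not change the law of $\|\wh x-x\|$. Indeed, all other operations of the network are equivariant, and all its other randomness has an invariant law.

Both hidden states now have invariant laws. Applying $O$ to the hidden state and the input of a module applies $O$ to its output. The \emph{transcript} consists of the module outputs, probes and vectors $z$ used so far.

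\begin{lemma}\label{lem:inv}
At the start of each step, given the transcript, the two hidden states are independent, and each has a law invariant under the orthogonal maps fixing $\mathcal H=S+\spn(x)$ pointwise. Consequently the next output $v$ has a law invariant under these maps, given the transcript and the hidden state of the other module.
\end{lemma}

\begin{proof}
We use induction on the step. The input of the active module lies in $S$. So its output is an equivariant function of its hidden state under the group fixing $\mathcal H$, and the second assertion follows from the first.

If a random element has a law invariant under a compact group, then its conditional law given an equivariant function $v$ is invariant under the stabilizer of $v$. To see this, apply an independent Haar element of the group and condition on it through $v$; it becomes uniform on a coset of the stabilizer. Revealing the output therefore leaves the active hidden state invariant under the group fixing $\mathcal H+\spn(v)$. It gives no information about the other hidden state. The probe and $z$ are independent of both states, and enlarging $S$ only shrinks the group.
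\end{proof}

\begin{lemma}\label{lem:dom}
For all $k$, $B\ge1$ and $\ve>0$ there is $B'\ge1$ such that the following holds for large $d$. Let $\mathcal H\subset\R^d$ have dimension at most $k$. Let $\theta$ be uniform on the unit sphere of $\mathcal H^\perp$, and let $z\sim\mathsf N(0,\Id)$ be independent of it. Let $\zeta=c+\varrho\theta+\varsigma z$, where
\[
c\in\mathcal H,\qquad\|c\|\le B,\qquad1/B\le\varsigma\le1,\qquad|\varrho^2+\varsigma^2d-d|\le B\sqrt d .
\]
Then there is a set $\mathcal G$ with $\Pr(\zeta\notin\mathcal G)\le\ve$ on which the law of $\zeta$ is at most $B'$ times $\mathsf N(0,\Id)$.
\end{lemma}

\begin{proof}
Let $\mathcal G=\{y:\|\Pi_{\mathcal H}y\|\le T,\ |\|\Pi_{\mathcal H^\perp}y\|-\sqrt d|\le T\}$. The variable $\|\Pi_{\mathcal H^\perp}\zeta\|^2$ has mean $d+O(\sqrt d)$ and variance $O(d)$. So $\Pr(\zeta\notin\mathcal G)\le\ve$ for a large constant $T$.

Both laws are invariant under rotations of $\mathcal H^\perp$, so it suffices to compare the densities of $(\Pi_{\mathcal H}y,\|\Pi_{\mathcal H^\perp}y\|)$. For $\zeta$ this density is at most $\varsigma^{-k-1}$, because a noncentral chi variable is a mixture of central ones, whose densities are at most $1$. For the standard Gaussian, Stirling's formula bounds it below on $\mathcal G$ by a positive constant depending only on $k$ and $T$.
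\end{proof}

Let $D=\|x-\Pi_Sx\|^2/d$ and $D'=\|x-\Pi_{S'}x\|^2/d$. Fix a constant $T_0$, and call the probe \emph{accurate} if $\|\Pi_{S'}(p_n-x)\|\le T_0$. For an accurate probe,
\begin{equation}\label{eq:probe}
\wh D=D+O(d^{-1/2}),\qquad\wh D'=D'+O(d^{-1/2}).
\end{equation}
Here and below, constants may depend on $T_0$, $L$ and $\eta$.

\begin{lemma}\label{lem:msg}
Let $\theta$ be the direction of $\Pi_{\mathcal H^\perp}v$. Condition on the transcript before the step, on the hidden state of the receiving module, and on $\Pi_{\mathcal H}v$, $\|v\|$, $\Pi_{\mathcal H}p_n$ and $\ip{\theta,p_n}$. These determine $\gamma$ and whether the probe is accurate. If it is accurate and a message is sent, then $\xi=\gamma x+\sqrt\gamma\,\zeta$, where $\zeta$ is as in Lemma~\ref{lem:dom} with $k,B=O(1)$.
\end{lemma}

\begin{proof}
Let $y$ be the direction of $v-\Pi_Sv$. Put $x_\perp=x-\Pi_Sx$, $a=\ip{y,x}$ and $\wh a=\ip{y,p_n}$. Then $a^2=d(D-D')$, and so
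\[
y=\frac a{Dd}\,x_\perp+\sqrt{D'/D}\;\theta,\qquad h'=h+\wh ay,\qquad\wh a^2=d\,\wh D\wh D'\wh\gamma .
\]
The conditioning variables determine $h$ and all of these scalars. Given them, $\theta$ is uniform, by Lemma~\ref{lem:inv} and because $p_n-x$ is an independent isotropic Gaussian.

Substituting into~\eqref{eq:msg} gives $\xi=\gamma\big(h+\frac{\wh Dd}{\wh a}y\big)+\sqrt\gamma\,\varsigma z$, with $\varsigma^2=1-\gamma/\wh\gamma$. Hence $\zeta=c+\varrho\theta+\varsigma z$, where
\[
c=\sqrt\gamma\Big[h-\Pi_Sx+\Big(\frac{\wh Da}{D\wh a}-1\Big)x_\perp\Big],\qquad\varrho^2=d\,\frac\gamma{\wh\gamma}\cdot\frac{\wh DD'}{D\wh D'} .
\]
When a message is sent, $\wh D\ge\wh D'>\eta$ and $\eta\le\gamma\le\wh\gamma-\eta$. Thus $\wh\gamma\le1/\eta$, $\varsigma\ge\eta$ and $\wh a^2\ge\eta^3d$. Together with $|\wh a-a|\le T_0$ and~\eqref{eq:probe}, this gives $\|c\|=O(1)$ and $\varrho^2+\varsigma^2d=d+O(\sqrt d)$. Finally, $\dim\mathcal H\le4L+3$.
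\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Fix $\eta$, to be chosen small at the end. Say that a call at register value $s$ \emph{fails} if its output $v$ satisfies
\[
\frac d{\|v-x\|^2}<\frac1{e(s)}-\eta\quad\text{(denoiser, $s>0$)},\qquad\frac d{\|v-x\|^2}<\frac1{g(\kappa-\eta+s)}-\eta\quad\text{(solver)}.
\]
Suppose that the input were an independent $\mathsf N(sx,s\,\Id)$ vector. Then the failure probability, averaged over $x\sim\px$, would tend to zero. For the denoiser this follows from consistency and the definition of $e$. For the solver it follows in the same way, because $Ux\sim\nu$.

\emph{No call fails.} Fix $\ve_0>0$, and choose $T_0$ so that each probe is accurate with probability at least $1-\ve_0$. Let $\Omega_n$ be the event that, in the steps executed up to step $n$, all probes are accurate and each $\zeta$ lies in the set $\mathcal G$ of Lemma~\ref{lem:dom} for $\ve_0$. Then $\Pr(\Omega_n)\ge1-2n\ve_0$.

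Register values lie in a finite subset of $\eta\mathbb Z$ that does not depend on $d$. Fix a module and one such value $s_*$, and let $(s,w)$ be the module's register after step $n$. If $s\le s_*$, let $\pi_n$ be the probability that the module, with its actual hidden state, fails at value $s_*$ on the input
\[
w+(s_*-s)x+\sqrt{s_*-s}\,z',
\]
where only the fresh standard Gaussian $z'$ is random. If $s>s_*$, let $\pi_n=0$. An exactly Gaussian message would not increase $\pi_n$ in conditional expectation. Lemmas~\ref{lem:dom} and~\ref{lem:msg} therefore give
\[
\E[\pi_n\mathbf 1_{\Omega_n}]\le B'\,\E[\pi_{n-1}\mathbf 1_{\Omega_{n-1}}]\le\dots\le(B')^n\,\E\pi_0\to0 .
\]
If the call in step $n+1$ is made at value $s_*$ and fails, then $\pi_n=1$. Take a union bound over $n$, $s_*$ and the two modules. With probability at least $1-(4L+2)\ve_0-o(1)$, all probes are accurate and no call fails.

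\emph{The registers follow state evolution.} Work on this event, and let $s^F,s^G$ be the register values of the denoiser and the solver. Initially $D=1$. Adding the independent Gaussian $z$ to $S'$ changes the squared distance to $x$ by $O(1)$ in probability. A step that does not stop increases $s^F+s^G$ by at least $\wh\gamma-2\eta$, and $\wh\gamma=1/D'-1/D+o(1)$ by~\eqref{eq:probe}. Telescoping shows that, outside a further event of probability $o(1)$, after such a step $n$
\[
s^F+s^G\ge1/D'-1-3n\eta .
\]
Since $D'\le\|v-x\|^2/d$ and the call did not fail,
\begin{align*}
s^F&\ge\kappa+g^\sharp(\kappa-\eta+s^G)-(3n+2)\eta&&\text{if $n$ is odd},\\
s^G&\ge e^\sharp(s^F)-(3n+1)\eta&&\text{if $n$ is even}.
\end{align*}
For small $\eta$, the first line ensures $s^F>0$ in the second. The functions $e^\sharp,g^\sharp$ are continuous and nondecreasing. By induction, $s^G\ge\alpha_\ell-o_\eta(1)$ after step $2\ell$, where $o_\eta(1)\to0$ as $\eta\to0$.

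If the network reaches step $2L+1$, then $D'\le g(\kappa+\alpha_L)+o_\eta(1)$ there. If it stops earlier, then $D'\le\eta+o(1)$. In both cases $\|\wh x-x\|^2/d\le D'+T_0^2/d$. Off our event, $\|\wh x-x\|^2/d\le4$. Choose $\eta$ small, and then $\ve_0$ small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The map $\mathcal T(\beta)=g^\sharp(\kappa+e^\sharp(\kappa+\beta))$ is continuous, nondecreasing and bounded. So its iterates converge to a fixed point from any start. At the limit $(\alpha_\infty,\beta_\infty)$ of~\eqref{eq:se},
\[
g(\kappa+\alpha_\infty)=\frac1{1+\kappa+\alpha_\infty+\beta_\infty}=e(\kappa+\beta_\infty).
\]
If this limit minimizes $\mathcal P_\kappa$, then $\kappa'\mapsto\mathcal P_{\kappa'}(\alpha_\infty,\beta_\infty)$ touches $\Psi$ from above at $\kappa$. The displayed value then equals $2\Psi'(\kappa)$. By Theorems~\ref{thm:bayes} and~\ref{thm:net}, the excess risk of the network is asymptotically at most $\ve$ for suitable $L$ and $\eta$. The excess risk equals the mean squared distance to the posterior mean.

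Finally, alternating minimization never increases the continuous function $\mathcal P_\kappa$. If the fixed point is unique, every start converges to it, so it is a global minimizer.
\end{proof}

\section{Outlook}

We showed that in regular isotropic models the prior affects the limiting Bayes risk only through its denoising curve. We also showed that mean-square accurate modules suffice to run state evolution. Non-product priors, non-Gaussian invariant designs and rank-one estimation are covered by the same two proofs.

There are several limitations. We reduce inference to two regression problems, but we do not show that gradient descent solves them for a general prior or model. The curve $g$ must still be found for each model, although this involves only the uniform prior. The formula for the mutual information holds at $\kappa=0$, but our statements about risk use side information. We give no rates in $d$.

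When the first fixed point is not the global minimizer, Theorem~\ref{thm:bayes} gives the gap between our guarantee and the Bayes risk. It does not say whether an efficient algorithm can close that gap. It also remains open which deterministic designs behave like isotropic ones for a given non-product prior.

\begin{thebibliography}{99}\small
\bibitem{ALMKZ19} B.~Aubin, B.~Loureiro, A.~Maillard, F.~Krzakala, L.~Zdeborov\'a. The spiked matrix model with generative priors. \emph{NeurIPS}, 2019.
\bibitem{BCMS22} J.~Barbier, F.~Camilli, M.~Mondelli, M.~S\'aenz. Bayes-optimal limits in structured PCA, and how to reach them. arXiv:2210.01237.
\bibitem{BKMMZ19} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 2019.
\bibitem{BMMK18} J.~Barbier, N.~Macris, A.~Maillard, F.~Krzakala. The mutual information in random linear estimation beyond i.i.d.\ matrices. \emph{ISIT}, 2018.
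\bibitem{BM11} M.~Bayati, A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans.\ Inf.\ Theory}, 2011.
\bibitem{BMN20} R.~Berthier, A.~Montanari, P.-M.~Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Information and Inference}, 2020.
\bibitem{Bol14} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm.\ Math.\ Phys.}, 2014.
\bibitem{BSR17} M.~Borgerding, P.~Schniter, S.~Rangan. AMP-inspired deep networks for sparse linear inverse problems. \emph{IEEE Trans.\ Signal Process.}, 2017.
\bibitem{CMX22} H.-B.~Chen, J.-C.~Mourrat, J.~Xia. Statistical inference of finite-rank tensors. \emph{Ann.\ H.~Lebesgue}, 2022.
\bibitem{DLM24} R.~Dudeja, S.~Liu, J.~Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081.
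\bibitem{FRSS18} A.~K.~Fletcher, S.~Rangan, S.~Sarkar, P.~Schniter. Plug-in estimation in high-dimensional linear inverse problems: a rigorous analysis. arXiv:1806.10466.
\bibitem{FJSW26} D.~Fu, C.~Jones, Y.~Sohn, A.~S.~Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
\bibitem{KSCE24} A.~Karan, K.~Shah, S.~Chen, Y.~C.~Eldar. Unrolled denoising networks provably learn optimal Bayesian inference. arXiv:2409.12947.
\bibitem{LM19} M.~Lelarge, L.~Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab.\ Theory Related Fields}, 2019.
\bibitem{LFSW24} Y.~Li, Z.~Fan, S.~Sen, Y.~Wu. Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. \emph{IEEE Trans.\ Inf.\ Theory}, 2024.
\bibitem{LAP26} S.~X.~Liu, T.~Adhikari, P.~Pandit. Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.
\bibitem{LWF25} M.~Lovig, T.~Wang, Z.~Fan. On universality of non-separable approximate message passing algorithms. arXiv:2506.23010.
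\bibitem{MP17} J.~Ma, L.~Ping. Orthogonal AMP. \emph{IEEE Access}, 2017.
\bibitem{MMB16} C.~A.~Metzler, A.~Maleki, R.~G.~Baraniuk. From denoising to compressed sensing. \emph{IEEE Trans.\ Inf.\ Theory}, 2016.
\bibitem{MV21} A.~Montanari, R.~Venkataramanan. Estimation of low-rank matrices via approximate message passing. \emph{Ann.\ Statist.}, 2021.
\bibitem{Mou21} J.-C.~Mourrat. Hamilton--Jacobi equations for mean-field disordered systems. \emph{Ann.\ H.~Lebesgue}, 2021.
\bibitem{OW05} M.~Opper, O.~Winther. Expectation consistent approximate inference. \emph{J.\ Mach.\ Learn.\ Res.}, 2005.
\bibitem{PV00} L.~Pastur, V.~Vasilchuk. On the law of addition of random matrices. \emph{Comm.\ Math.\ Phys.}, 2000.
\bibitem{PP09} M.~Payar\'o, D.~P.~Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans.\ Inf.\ Theory}, 2009.
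\bibitem{PW16} Y.~Polyanskiy, Y.~Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans.\ Inf.\ Theory}, 2016.
\bibitem{RTA26} K.~R.~R.~Ranasinghe, T.~Takahashi, G.~T.~F.~de~Abreu. On the state evolution of approximate message passing with discontinuous denoisers. arXiv:2610.08256.
\bibitem{RSF19} S.~Rangan, P.~Schniter, A.~K.~Fletcher. Vector approximate message passing. \emph{IEEE Trans.\ Inf.\ Theory}, 2019.
\bibitem{Ree17} G.~Reeves. Additivity of information in multilayer networks via additive Gaussian noise transforms. \emph{Allerton}, 2017.
\bibitem{Ree20} G.~Reeves. Information-theoretic limits for the matrix tensor product. arXiv:2005.11273.
\bibitem{RP19} G.~Reeves, H.~D.~Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans.\ Inf.\ Theory}, 2019.
\bibitem{RPD18} G.~Reeves, H.~D.~Pfister, A.~Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. \emph{ISIT}, 2018.
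\bibitem{TCVS13} A.~M.~Tulino, G.~Caire, S.~Verd\'u, S.~Shamai. Support recovery with sparsely sampled free random matrices. \emph{IEEE Trans.\ Inf.\ Theory}, 2013.
\bibitem{VW12} K.~Venkat, T.~Weissman. Pointwise relations between information and estimation in Gaussian noise. \emph{IEEE Trans.\ Inf.\ Theory}, 2012.
\bibitem{ZJVM26} Y.~Zhang, H.~C.~Ji, R.~Venkataramanan, M.~Mondelli. Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing. arXiv:2602.09240.
\end{thebibliography}

\appendix

\section{Explicit expressions for some curves}\label{app}

We record standard examples. The proofs above do not use them.

\paragraph{Product priors.} Let $x_0$ have i.i.d.\ entries with unit second moment and finite fourth moment, and let $x$ be its radial projection onto $\Sp$. Then $\E\|x-x_0\|^2=O(1)$. In a linear model with Gaussian noise and bounded $\|A\|$, replacing $x_0$ by $x$ gives a contiguous experiment and changes the mutual information by $o(d)$~\cite{PW16}. So $e$ is the scalar minimum mean squared error of one entry. For linear models, Theorem~\ref{thm:bayes} also holds for $x_0$ itself.

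\paragraph{Compressed sensing.} Suppose that the spectral distribution of $A^\top A$ tends to $\mu$. Taking $x_0$ Gaussian in the previous paragraph gives
\[
g(s)=\int\frac{\mu(d\lambda)}{1+s+\lambda/\sigma^2}.
\]
If $A$ has $m\sim\delta d$ rows and i.i.d.\ $\mathsf N(0,1/m)$ entries, then $g^\sharp=1/(\sigma^2+g/\delta)$. Fixed points of~\eqref{eq:se} then satisfy $1/\beta=\sigma^2+e(\kappa+\beta)/\delta$, the fixed-point equation of Bayes AMP.

\paragraph{Rank-one matrix estimation.} Let $N$ be drawn from the Gaussian orthogonal ensemble with off-diagonal variance $1/d$. The known results for a Gaussian signal~\cite{Ree20,MV21} give $g(s)$ as the root in $(0,1)$ of $1/g=1+s+\lambda^2(1-g)$. Fixed points of~\eqref{eq:se} then satisfy $\beta=\lambda^2(1-e(\kappa+\beta))$, again the equation of Bayes AMP.

\end{document}
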